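# Tight message bounds for synchronous distributed decision-making with bounded time and bounded identifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many messages a synchronous network needs to reach a common decision before a deadline. We consider deterministic algorithms, messages of unrestricted size, and $n$ nodes that start together, know $n$, and have distinct identifiers from a range of size $N$. Rossi and Pavone, following Frederickson and Lynch, proved an $\Omega(n\log n)$ bound for $R$-round algorithms when the range is as large as a hypergraph Ramsey number. We show that, for $N\ge n^{1+\varepsilon}$ and $R$ at least a large constant times $n$, the complexity on rings is

$$\Theta\Big(n\Big(1+\min\Big\{\log n,\ \sqrt{\log N},\ \frac{\log N}{\log(R/n)}\Big\}\Big)\Big).$$

This holds for leader election, for majority voting, and for every function that is sensitive to each argument at each input. The same expression gives the worst-case number of local broadcasts over all connected graphs. Hence the $n\log n$ bound sets in exactly at $N=R^{\Theta(\log n)}$, and linear time with polynomial identifiers costs $\Theta(n\sqrt{\log n})$ messages.

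## I. Introduction

Many coordination tasks in robotic networks amount to evaluating a function of data spread over the agents: a sum, a vote, or the name of a leader. Transmissions consume energy, and the answer is usually needed by a deadline. Agents with synchronized clocks can trade one cost for the other, because staying silent during an agreed interval conveys information for free. The question is how much a given deadline allows them to save.

Rossi and Pavone [1] studied this family of problems under the name of generalized consensus. Their central result [1, Proposition III.4] is an $\Omega(n\log n)$ message bound for locally-sensitive or extractive consensus functions, matched by a variant of the GHS algorithm [2]. The proof considers synchronous executions of $R$ rounds on a ring. It requires the initial conditions, which include the unique identifiers (UIDs), to range over at least $\psi(n,R)$ elements. Here $\psi$ is a Ramsey number for $n$-uniform hypergraphs, of tower type. The same hypothesis appears in the leader election bound of Frederickson and Lynch [3], on which the proof is modeled.

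Some such hypothesis is needed. With $N$ possible UIDs, waiting and guessing techniques elect a leader on a synchronous ring with $O(qn)$ messages in $O(qnN^{1/q})$ rounds [4], [5].

Other known lower bounds concern different settings: anonymous rings [6], bits instead of messages [7], or asynchronous rings [8]–[10]. The closest to ours is due to Kutten, Robinson, Tan and Zhu [11]. They obtain $\Omega(n\log n)$ for leader election in synchronous *complete* graphs with only $(nR)^{O(\log n)}$ UIDs. There the adversary chooses where unused ports lead, a freedom that a ring does not offer. To our knowledge, no superlinear message bound for unrestricted synchronous algorithms on rings was known with polynomial, or even exponential, UID ranges.

We close the gap between these upper and lower bounds for all $N\ge n^{1+\varepsilon}$. The contribution has three parts.

1. We replace the Ramsey argument by a multiscale construction. It lowers $\psi(n,R)$ to $R^{\gamma\log n}$ for any fixed $\gamma>0$. On rings, and for local broadcast, no range of size $R^{o(\log n)}$ suffices.
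2. We find the order of the message complexity below that threshold, with a matching algorithm (Theorem IV.4 and Table I).
3. We enlarge the class of functions, as asked in [1, Section V]. The bound holds for every consensus function in the sense of [1], even with binary initial values. We also find the complexity of every nonconstant symmetric Boolean function.

| UID range $N$ | Rounds $R\ge c_0n$ | Complexity |
|---|---|---|
| $n^c$, $c>1$ | $O(n)$ | $\Theta(n\sqrt{\log n})$ |
| $n^c$, $c>1$ | $n2^{(\log n)^\alpha}$, $\frac12\le\alpha\le1$ | $\Theta(n(\log n)^{1-\alpha})$ |
| $2^{(\log n)^\beta}$, $1<\beta\le2$ | $O(n)$ | $\Theta(n(\log n)^{\beta/2})$ |
| $2^{(\log n)^\beta}$, $1<\beta\le2$ | $n^2$ | $\Theta(n(\log n)^{\beta-1})$ |
| at least $R^{\gamma\log n}$ | any | $\Theta(n\log n)$ |

*Table I. Messages on rings, and local broadcasts on connected graphs, for deterministic synchronous algorithms. The entries hold for consensus functions, majority and leader election. The constant $c_0$ is absolute.*

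Section II fixes the model. Section III proves the lower bounds, and Section IV shows that they are tight. Section V discusses what remains open.

## II. Problem Setup

### A. Agent model

Agents are identical deterministic state machines. Each has a UID in $\{0,\dots,N-1\}$ and an initial value in a set $\mathcal X$ with $|\mathcal X|\ge2$. UIDs are distinct. At time $0$ an agent knows its UID, its value, its degree, and the parameters $n,N,R$.

Except in Section III-D, executions are synchronous. The messages an agent sends in round $t$ are determined by its state at time $t-1$. Its state at time $t$ is determined by that state and by what it receives in round $t$. Its output is determined by its state at time $R$, after which it is silent and keeps its state.

### B. Network model

The network is a static, connected, undirected graph with $n$ nodes. A node distinguishes its links by local port numbers. We write $\mathcal R$ for the class of rings, $\mathcal G$ for all connected graphs, and $\mathcal G_m$ for those with at most $m$ edges, where $n\le m\le\binom n2$.

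### C. Model of computation

Let $x\in\mathcal X^n$ list the initial values in increasing order of UID. Every node must output $f(x)$, for a given computable function $f$. We consider three classes.

- **Consensus functions** [1]. For every $x$ and every $i$, some change of $x_i$ alone changes $f(x)$. Sums, averages and parity are examples. The locally-sensitive and extractive functions of [1] are defined there as subclasses of this class.
- **Extractive functions with $|\mathcal X|\ge N$.** The value $f(x)$ is always an entry of $x$, as for MAX and MIN. We do not require $f$ to be a consensus function.
- **Nonconstant symmetric Boolean functions.** Here $\mathcal X=\{0,1\}$, and $f$ takes a value $f_j$ on all inputs with $j$ ones. The *width* of $f$ is
$$w=\max\{\min\{j+1,n-j\}: f_j\ne f_{j+1}\}.$$
Thus OR has width $1$ and majority has width $\lceil n/2\rceil$.

We also consider *leader election*, in which exactly one node must output "leader". For leader election and for the first two classes we set $w=n$.

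Call $f$ *$j$-sensitive* if there is $a\in\mathcal X$ with the following property. Whenever $x$ has exactly $j$ entries different from $a$, and $x_i=a$, some change of $x_i$ alone changes $f(x)$. A consensus function is $j$-sensitive for all $j$. A symmetric Boolean function is $j$-sensitive, with $a=0$, whenever $f_j\neq f_{j+1}$.

### D. Model of communication

With *directional* communication, a message travels over one link. With *local broadcast*, it reaches all neighbors of the sender. There are no collisions and no limit on message size.

### E. Complexity measures

For a problem and a class of graphs $\mathcal H$, let $\mathrm{MC}(\mathcal H)$ be the least worst-case number of directional messages of an $R$-round algorithm that is correct on $\mathcal H$. The worst case is over graphs, port numberings, UIDs and initial values. Define $\mathrm{bMC}(\mathcal H)$ in the same way for broadcasts. Logarithms are in base two, and for $R\ge 2n$ we put

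$$\Lambda=1+\min\Big\{\log w,\ \sqrt{\log N},\ \frac{\log N}{\log(R/n)}\Big\}.$$

### F. Discussion

The algorithms of [1] are asynchronous, but must finish within $R$ rounds when run synchronously. Our lower bounds therefore apply to them. Our upper bounds use synchrony, and Section III-D shows that this is unavoidable. Unlike [1], we keep the range of the UIDs separate from the range of the initial values.

## III. Lower Bounds on Message Complexity

We build a hard ring in $k$ levels. At each level we hold many disjoint pieces of ring, on which the algorithm has so far behaved locally. We then look for the first time at which many disjoint short sequences of pieces generate heavy traffic. The few sequences that do so earlier are discarded, and the others become the pieces of the next level.

A pigeonhole argument on time, repeated over levels, is also used in [11]. Two features are specific to our setting. The pieces are never isolated from each other. Also, time needs to be examined only at multiples of the current piece length, which produces the term $\sqrt{\log N}$.

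### A. Blocks and rings

Fix integers $k\ge0$ and $j$ with

$$\min\{j,n-j\}\ge3\cdot64^{k+1}.\tag{1}$$

The problem is either to compute a $j$-sensitive function, with its value $a$, or to elect a leader. In the latter case we give the nodes dummy binary values and take $a=0$. All rings have their ports consistently oriented.

A *word* is a sequence of pairs (UID, value) with distinct UIDs. Its *type* is the vector that counts its values equal to $a$ and its values different from $a$. Put $z=(n-j,j)$. For $0\le i\le k$ let $m_i=64^{k+1-i}$, and let $b_i\in\mathbb Z^2$ be the vector such that

$$z/m_i-b_i\in[\tfrac12,\tfrac32)^2.\tag{2}$$

Let $\ell_i$ be the sum of the coordinates of $b_i$. By (1), these coordinates are positive and $n/m_i\ge6$. Since $n/m_i-3<\ell_i\le n/m_i-1$, we get

$$\ell_i\ge\frac{n}{2m_i},\qquad \ell_i+4\le\frac{3n}{2m_i}.\tag{3}$$

We use the following terms.

- A *level-$i$ block* consists of a word of type $b_i$, its *body*, and a list of four further UIDs.
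- A *cell* of the block is its body followed by a *tail*. The tail is any word with type in $\{0,1,2\}^2$ whose UIDs form an initial segment of the list.
- A *family* is a set of blocks of one level with pairwise disjoint sets of UIDs.
- For a level-$i$ family $\Gamma$, a *$\Gamma$-ring* is a cyclic arrangement of $m_i$ cells of distinct blocks of $\Gamma$.

The tails let us reach the exact ring size, and they leave some initial values free.

**Lemma III.1 (Joining blocks).** *Let $i<k$. Take $64$ blocks of a level-$i$ family, in some order, and prescribe cells for the first $r\le7$. Cells can be chosen for blocks $r+1,\dots,63$ so that the $63$ cells, followed by the body of the last block, form a word of type $b_{i+1}$.*

*Proof.* The types of the $63$ tails must add up to

$$b_{i+1}-64b_i=64(z/m_i-b_i)-(z/m_{i+1}-b_{i+1}).$$

By (2), both coordinates lie between $30$ and $96$. The prescribed tails contribute at most $14$ to each. The others, of which there are at least $56$, can supply any vector in $\{0,\dots,112\}^2$. ∎

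This word, with the list of the last block, is a level-$(i+1)$ block. We say it is obtained by *joining*. Each of its cells is a concatenation of $64$ level-$i$ cells and begins with the prescribed ones.

**Lemma III.2 (Correct outputs are not local).** *Let $\Gamma$ be a level-$i$ family with at least $2m_i$ blocks. Assign correct outputs to every $\Gamma$-ring with $n$ nodes. Then two of these rings contain the same five consecutive cells, but differ in an output in the middle one.*

*Proof.* Any ten or fewer cells of distinct blocks, in prescribed positions, can be completed to a $\Gamma$-ring of type $z$. Indeed, the tails must add up to $z-m_ib_i\in[m_i/2,3m_i/2)^2$. The prescribed tails contribute at most $20\le m_i/2$ to each coordinate. The others can supply any amount up to $2(m_i-10)\ge3m_i/2$.

For a $j$-sensitive function, take a $\Gamma$-ring of type $z$ in which some tail is a single node of value $a$. Change this value so that $f$ changes. The result is again a $\Gamma$-ring with $n$ nodes, and all outputs have changed. Any five consecutive cells that avoid this tail prove the claim.

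For leader election, take two $\Gamma$-rings of type $z$ that use disjoint sets of blocks. From each, take the five cells centered at the cell of its leader. Complete these two segments to a third ring of type $z$. One of the two former leaders is not the leader of the third ring. ∎

### B. Message complexity on rings

Fix an $R$-round algorithm and let $T=\lceil R/n\rceil$. Extend its transition rules arbitrarily wherever they are undefined.

A *$\Gamma$-line* is a sequence of cells of blocks of $\Gamma$, indexed by $\mathbb Z$, in which any seven consecutive cells come from distinct blocks. We run the algorithm on lines with the same parameters $n,N,R$, and assume nothing about its outputs there. A $\Gamma$-ring unrolls into a periodic $\Gamma$-line with the same execution.

Two lines *agree to radius $r$* if their cells $-r,\dots,r$ are the same. We then identify nodes by their position relative to cell $0$. A family $\Gamma$ is *local through time $t$* if any two $\Gamma$-lines that agree to radius $1$ give the nodes of cell $0$ the same states at all times up to $t$. Lines can be shifted, so cell $0$ plays no special role.

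Silence can carry information, so a difference between two executions need not follow a chain of messages in either one. As in [3], we follow the two executions together.

**Lemma III.3 (Propagation).** *Let two level-$i$ lines agree to radius $1$. Suppose the nodes of cells $-1,0,1$ have the same states in both through time $t\ge0$, and some node of cell $0$ has different states at a time at most $t'$. Then, in one of the lines, cell $-1$ or cell $1$ sends at least $\ell_i/2$ messages in rounds $t+1,\dots,t'$.*

*Proof.* Let $d(v)$ be the first time at which the two states of $v$ differ. If $v$ lies in the three cells and $d(v)<\infty$, then $d(v)>t$. In round $d(v)$, some neighbor $u$ must behave differently toward $v$ in the two executions. Thus $d(u)<d(v)$, and $u$ sends a message in round $d(v)$ in at least one of them.

Start at a node of cell $0$ with $d(v)\le t'$, and repeat the step from $v$ to $u$ until the walk leaves the three cells. Since $d$ strictly decreases, the walk never turns back. It therefore visits every node of cell $-1$ or every node of cell $1$. Each of these nodes sends a message in rounds $t+1,\dots,t'$ in at least one execution, and there are at least $\ell_i$ of them. ∎

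**Lemma III.4 (One level).** *Let $i<k$ and let $P\ge2m_{i+1}$ be an integer. Let $\Sigma$ be a level-$i$ family of $64m_iTP$ blocks that is local through time $t$. Then there are a time $t'>t$ and a family $\Sigma'$ of $P$ blocks, obtained by joining blocks of $\Sigma$, such that:*

1. *$\Sigma'$ is local through time $t'$;*
2. *in every $\Sigma'$-line, every cell sends at least $\ell_i/2$ messages in rounds $t+1,\dots,t'$.*

*Proof.* Put $\tau_s=t+s\ell_i$ and $S=2m_iT$. By (3), $\tau_S\ge R$. A cell of a line is *$s$-busy* if it sends at least $\ell_i/2$ messages in rounds $t+1,\dots,\tau_s$. A subfamily $\Gamma\subseteq\Sigma$ is *$s$-quiet* if no $\Gamma$-line has an $s$-busy cell.

*Step 1: quiet families stay local.* Let $\Gamma$ be $s$-quiet. We claim the following for any two $\Gamma$-lines.

- (A) If they agree to radius $2$, the states in cell $0$ coincide through time $\tau_s$.
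- (B) If they agree to radius $3$, the states in cell $0$ coincide through time $\tau_{s+1}$.

For (A), locality of $\Sigma$ shows that the states in cells $-1,0,1$ coincide through time $t$. A difference in cell $0$ by time $\tau_s$ would give an $s$-busy cell, by Lemma III.3.

For (B), apply (A) to each of the cells $-1,0,1$. Their states coincide through time $\tau_s$. They contain all nodes within distance $\ell_i$ of cell $0$, and a difference advances by at most one link per round. So none reaches cell $0$ in the next $\ell_i$ rounds.

*Step 2: discarding blocks.* Start with $\Gamma_0=\Sigma$, which is trivially $0$-quiet. Suppose $\Gamma_s$ is $s$-quiet and $s<S$. Call a sequence of seven cells *active* if it occurs in some $\Gamma_s$-line in which its middle cell is $(s+1)$-busy. By (B), its middle cell is then $(s+1)$-busy in *every* $\Gamma_s$-line in which the sequence occurs.

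Choose a maximal collection of active sequences, no two of which use a common block. If it has at least $P$ members, stop. Otherwise delete all blocks used by the collection, and call the remaining family $\Gamma_{s+1}$. This family is $(s+1)$-quiet. Indeed, an $(s+1)$-busy cell in a $\Gamma_{s+1}$-line would be the middle of an active sequence that could be added to the collection.

Each deletion removes fewer than $7P$ blocks. Hence every family we reach satisfies

$$|\Gamma_s|\ge64m_iTP-7PS=50m_iTP\ge\max\{64P,2m_i\}.$$

The process cannot reach $\Gamma_S$. If it did, (A) would show that on $\Gamma_S$-rings the outputs in a cell are determined by the five cells centered at it. This contradicts Lemma III.2. So the process stops at some $s<S$, with $P$ active sequences that use disjoint sets of blocks.

*Step 3: joining.* Add $57$ unused blocks of $\Gamma_s$ to each of these $P$ sequences, and join them by Lemma III.1, with the active sequence as the prescribed cells. This gives $\Sigma'$. Put $t'=\tau_{s+1}$.

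Every $\Sigma'$-line subdivides into a $\Gamma_s$-line, because seven consecutive small cells lie within two consecutive large ones. Each large cell contains an active sequence, which proves the second assertion. If two $\Sigma'$-lines agree to radius $1$, their subdivisions agree to radius $3$ around every small cell of the large cell $0$. The first assertion now follows from (B). ∎

**Proposition III.5 (Lower bound on rings).** *Let $k\ge1$, assume (1), and let*

$$N\ge3n\,T^k\,8^{k(k+3)},\qquad T=\lceil R/n\rceil.\tag{4}$$

*Every $R$-round algorithm that computes a $j$-sensitive function, or elects a leader, sends at least $kn/256$ messages on some ring with $n$ nodes.*

*Proof.* Let $P_i=2m_i\prod_{r=i}^{k-1}(m_rT)$. Then $P_i\ge2m_i$ and $P_i=64m_iTP_{i+1}$. By (3), a level-$0$ family $\Sigma_0$ of $P_0$ blocks needs at most

$$P_0\cdot\frac{3n}{2m_0}=3nT^k\,64^{2+3+\dots+(k+1)}=3nT^k8^{k(k+3)}$$

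UIDs, so such a family exists. It is local through time $t_0=0$. Repeated use of Lemma III.4 gives families $\Sigma_1,\dots,\Sigma_k$ and times $t_0<t_1<\dots<t_k$.

As in the proof of Lemma III.2, there is a $\Sigma_k$-ring with $n$ nodes. For each $i<k$, it subdivides into a $\Sigma_{i+1}$-ring with $m_{i+1}$ cells. In rounds $t_i+1,\dots,t_{i+1}$ it therefore sends at least

$$m_{i+1}\,\frac{\ell_i}{2}\ge\frac{m_{i+1}\,n}{4m_i}=\frac n{256}$$

messages. These $k$ intervals are disjoint. ∎

**Proposition III.6 (Asymptotic form).** *Fix $\varepsilon>0$. Let $n$ be sufficiently large, $N\ge n^{1+\varepsilon}$ and $R\ge2n$. For each problem of Section II-C, both $\mathrm{MC}(\mathcal R)$ and $\mathrm{bMC}(\mathcal R)$ are $\Omega(n\Lambda)$.*

*Proof.* On a ring, one broadcast can be replaced by two directional messages, so it suffices to bound $\mathrm{MC}$. An extractive function with $|\mathcal X|\ge N$ solves leader election at no extra cost: encode the UIDs injectively as initial values, and elect the node whose value is output. We may therefore omit this class.

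We first prove the bound $\Omega(n)$. A nonconstant function takes different values on two inputs that differ at a single node. Each other node must receive a message in at least one of the two executions. For leader election, take $k=0$, $j=\lfloor n/2\rfloor$ and a level-$0$ family of $128$ blocks, which needs at most $3n$ UIDs. Lemma III.2 gives two rings to which Lemma III.3 applies with $t=0$. One of them sends at least $\ell_0/2\ge n/256$ messages.

Now let $\delta=\varepsilon/(20(1+\varepsilon))$ and $k=\lfloor\delta(\Lambda-1)\rfloor$. If $k=0$, then $\Lambda=O(1)$ and we are done. Otherwise $k=\Omega(\Lambda)$, and it remains to check (1) and (4).

For a symmetric Boolean function, choose $j$ attaining the width. In the other cases choose $j=\lfloor n/2\rfloor$. Since $w\ge2^{20k}$, we have

$$\min\{j,n-j\}\ge(w-1)/2\ge3\cdot64^{k+1}.$$

Since $T\le(R/n)^2$, we also have

$$\log\big(3T^k8^{k(k+3)}\big)\le2k\log(R/n)+14k^2\le(2\delta+14\delta^2)\log N\le20\delta\log N\le\log(N/n).$$

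Proposition III.5 now gives the claim. ∎

### C. Denser graphs

The next bound is the standard edge-crossing argument (see [12]). We include it to cover our hypotheses.

**Proposition III.7 (Lower bound in terms of edges).** *For every nonconstant function, $\mathrm{MC}(\mathcal G_m)=\Omega(m)$.*

*Proof.* For $m\le10n$, use the $\Omega(n)$ bound above. Otherwise, for large $n$, take Hamiltonian graphs $G_1,G_2$ on $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$ nodes, each with $\lfloor m/5\rfloor$ edges. Take inputs $x,x'$ with $f(x)\ne f(x')$ that differ at one node, placed in $G_1$. Run the algorithm on the disjoint union with both inputs.

Call an edge *used* once it has carried a message in either run. Let $t$ be the first round after which all edges of $G_1$, or all edges of $G_2$, are used. Put $t=R+1$ if there is no such round. In each graph choose an edge unused before round $t$. Exchange their endpoints, keeping the port numbers, to obtain a connected graph.

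The two runs on this graph coincide with the old ones up to and including the sending step of round $t$. If $t=R+1$, the nodes of $G_2$ give the same output on $x$ and $x'$, which is incorrect. So $t\le R$, and the two runs together send at least $\lfloor m/5\rfloor$ messages. ∎

### D. Asynchronous algorithms

Suppose that agents act only when they start and when a message is delivered, and that outputs must be correct under arbitrary finite delays. Bodlaender [9] proved an $\Omega(n\log n)$ bound in this model for leader finding with $O(n)$ UIDs, and also bounds for AND, OR and XOR. Combining our blocks with the classical pasting argument of Burns [8] covers all consensus functions.

**Proposition III.8 (Lower bound without clocks).** *Assume (1) and $N\ge3n(k+1)$. Every deterministic asynchronous algorithm for a $j$-sensitive function sends at least $kn/256$ messages in some execution on a ring. In particular, if $N\ge n\log n$, every consensus function requires $\Omega(n\log n)$ messages.*

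*Proof.* We may assume that all executions on $n$-node rings are finite. A *run* of a word with fewer than $n$ nodes starts all its nodes and delivers messages only over its internal links. It is *settled* if no message is in transit on these links. Every run is the beginning of an execution on a ring, so it extends to a settled run.

We construct level-$i$ families of $2m_i(k+1-i)$ blocks, and for each cell a settled run with at least $in/(256m_i)$ deliveries. Level $0$ exists by (3).

At level $i<k$, place two cells of distinct blocks side by side. Perform their runs, and continue by a fixed rule until their concatenation is settled. Call the ordered pair *busy* if the continuation takes at least $\ell_i/2$ deliveries. If it is not busy, the continuation involves fewer than $\ell_i/2$ consecutive nodes on each side of the junction.

Every subfamily of $2m_i$ blocks has a busy pair. Otherwise, on any $n$-node ring formed from it, perform the runs of the cells and then the continuations at all junctions. These continuations involve disjoint sets of nodes and leave no message in transit. The outputs in each cell are then determined by that cell and its two neighbors, contrary to Lemma III.2.

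We can therefore remove a busy pair and $62$ further blocks, $2m_{i+1}(k-i)$ times in succession. Join each group by Lemma III.1. For a new cell, perform the $64$ old runs, then the busy continuation, and then settle it. The number of deliveries is at least

$$\frac{64\,in}{256m_i}+\frac{\ell_i}2\ge\frac{(i+1)n}{256m_{i+1}}.$$

An $n$-node ring of $64$ level-$k$ cells gives the bound. For the last assertion, take $j=\lfloor n/2\rfloor$ and the largest $k$ allowed by (1). ∎

## IV. Tightness of the Lower Bounds

We return to synchronous executions. The algorithm first uses silence to thin out the candidates for leadership, and then merges trees grown from the survivors. The first stage is a version of the digit-by-digit ruling set construction of [13], using waiting as in [4], [5]. The second follows the fragment merging of [2], [14] and its broadcast version in [1]. The saving comes from stopping the first stage at the right distance.

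### A. Thinning the candidates

**Lemma IV.1 (Sieve).** *Let $q,B\ge1$ and $\ell\ge0$ be integers with $B^q\ge N$. On any connected graph, a nonempty set of at most $\max\{1,2n/(\ell+1)\}$ nodes can be marked in $qB\ell$ rounds, with at most $q$ broadcasts per node.*

*Proof.* If $\ell=0$, mark all nodes. Otherwise write the UIDs with $q$ digits in base $B$, and make all nodes candidates. For each digit position, run a phase of $B\ell$ rounds.

A candidate with digit $s$ sets an alarm for round $s\ell+1$ of the phase. It withdraws if it hears a broadcast in an earlier round of the phase. Each node broadcasts at most once per phase: at its alarm or in the round after it first hears a broadcast, whichever comes first. After the last phase, the remaining candidates are marked.

A candidate with the smallest digit survives the phase, so some node is marked. Suppose two marked nodes $u,v$ are at distance $d\le\ell$. In some phase their digits differ, say $s<s'$. Node $u$ broadcasts in round $s\ell+1$. By induction along a shortest path, $v$ hears a broadcast by round $s\ell+d\le s'\ell$. It then withdraws, a contradiction.

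The balls of radius $\lfloor\ell/2\rfloor$ around the marked nodes are thus disjoint. If there are at least two of them, each contains at least $\lfloor\ell/2\rfloor+1\ge(\ell+1)/2$ nodes. ∎

### B. Building a spanning tree

**Lemma IV.2 (Merging).** *Let $K\le n$ be known to all nodes, and let a nonempty set of nodes be marked. A rooted spanning forest can be built in $O(n)$ rounds with $O(\log 2K)$ broadcasts per node. If at most $K$ nodes are marked, it is a single tree.*

*Proof.* Every message carries its sender's UID. Each node first announces itself. The marked nodes then start a flood lasting $n$ rounds, in which every other node takes as parent the first neighbor it hears, breaking ties by UID. All nodes announce their parents. This gives one tree per marked node.

Order the edges by the sorted pairs of their endpoints' UIDs. In a *phase with parameter $h$*, a tree is *low* if its height is at most $h$. The phase has four steps, each with a fixed allowance of $O(h)$ rounds and $O(1)$ broadcasts per node.

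1. Each root sends a probe down to depth $h$. A probed node replies to its parent once all its children have replied. The root thus learns whether its tree is low.
2. Each low tree passes its root's UID down to all its nodes. Neighbors overhear this, so the nodes of a low tree learn which edges leave it.
3. Each low tree finds its least outgoing edge, if any, by a convergecast. It moves its root to the inner endpoint by reversing the pointers on the path to it. That endpoint announces the edge and takes the outer endpoint as parent. If two trees chose the same edge, the endpoint with the smaller UID remains a root.
4. All nodes announce their parents.

Along a cycle of choices the chosen edges could not increase, so they would all be equal. The tie rule excludes this, and the result is a forest.

Fewer than $n/h$ trees are not low. If there are $K'\ge2$ trees, every low tree merges with another tree. So at most $K'/2+n/h$ trees remain.

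Let $p=\lceil\log_{4/3}K\rceil$. Run phases $i=0,\dots,p-1$ with $h_i=\lceil n(3/4)^{p-i}\rceil$. If at most $K$ nodes are marked, there are at most $4(4/3)^{p-i}$ trees before phase $i$. This follows by induction from

$$2(4/3)^{p-i}+(4/3)^{p-i}=4(4/3)^{p-i-1}.$$

At most four trees remain. Two more phases with $h=n$, in which all trees are low, leave one. The total time is $O(n+\sum_ih_i)=O(n)$. ∎

### C. Message and broadcast complexity

**Proposition IV.3 (Upper bounds).** *There is an absolute constant $c_0\ge4$ such that, for $R\ge c_0n$, each problem of Section II-C can be solved on all connected graphs in $R$ rounds with $O(\Lambda)$ broadcasts per node. If $N=n^{O(1)}$ and $n$ is large, it can also be solved with $O(|E|+n\Lambda)$ directional messages.*

*Proof.* Given a spanning tree, its root is a leader. It can collect all UIDs and values and distribute $f(x)$, in $O(n)$ rounds and with two broadcasts per node. We achieve each of the three terms of $\Lambda$ separately.

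*The terms involving $N$.* Run the sieve with $\ell=\lfloor R/(2qB)\rfloor$. This takes at most $R/2$ rounds and marks at most $\max\{1,4qBn/R\}$ nodes. Apply Lemma IV.2 with this bound, rounded down and capped at $n$. The number of broadcasts per node is

$$O\big(q+\log(2+qBn/R)\big).$$

This is $O(q)$ for each of the two choices

$$q=\lceil\sqrt{\log N}\,\rceil,\quad B=2^q\qquad\text{and}\qquad q=\Big\lceil\frac{\log N}{\log(R/n)}\Big\rceil,\quad B=\lceil R/n\rceil.$$

*The term $\log w$.* If $w=n$, mark all nodes and use Lemma IV.2. For a symmetric Boolean function, use Lemma IV.2 twice with $K=w$, marking first the ones and then the zeros. If no node is marked, all nodes detect this from the absence of the flood, and so know the whole input.

Otherwise, after each run, every root counts the nodes and the ones in its tree. A root that counts $n$ nodes announces $f(x)$. If neither run leads to an announcement, there are more than $w$ ones and more than $w$ zeros. By the definition of width, $f$ is constant on such inputs, and all nodes output that constant.

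In every case the time is at most $R/2+O(n)$, which is at most $R$ when $c_0$ is large enough.

*Directional messages.* A broadcast by $v$ can be simulated by $\deg v$ messages, so the above algorithm uses $O(|E|\Lambda)$ messages. If $N\le n^c$, we first thin out the edges.

Run the sieve with $q=\lceil4c\rceil$, $B=\lceil n^{1/4}\rceil$ and $\ell=\lceil\sqrt n\,\rceil$. Grow a forest from the at most $2\sqrt n$ marked nodes. Every node tells its neighbors the UID of its root. Each root collects the edges leaving its tree, selects the least edge to each adjacent tree, and distributes its selection. Adjacent trees select the same edge.

All this takes $O(n)$ rounds and $O(|E|)$ messages. The forest and the selected edges form a connected spanning subgraph with at most $3n$ edges. Run the previous algorithm on it with deadline $\lceil R/2\rceil$, enlarging $c_0$ if necessary. Halving the deadline changes $\Lambda$ by at most a constant factor. ∎

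**Theorem IV.4 (Message complexity under a deadline).** *Fix $\varepsilon>0$. Let $n$ be sufficiently large, $N\ge n^{1+\varepsilon}$ and $R\ge c_0n$. Let $f$ be a consensus function, an extractive function with $|\mathcal X|\ge N$, or a nonconstant symmetric Boolean function. For deterministic synchronous algorithms:*

1. *$\mathrm{MC}(\mathcal R)$, $\mathrm{bMC}(\mathcal R)$ and $\mathrm{bMC}(\mathcal G)$ are all $\Theta(n\Lambda)$. The same holds for leader election.*
2. *If $m=O(n)$ or $N=n^{O(1)}$, then $\mathrm{MC}(\mathcal G_m)=\Theta(m+n\Lambda)$.*

*The implied constants depend only on $\varepsilon$ and, in the second part, on the constants in its hypothesis.*

*Proof.* Rings belong to $\mathcal G$ and to $\mathcal G_m$, so the lower bounds follow from Propositions III.6 and III.7. The upper bounds follow from Proposition IV.3. For rings and for $m=O(n)$, use the direct simulation with $O(|E|\Lambda)$ messages. ∎

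**Corollary IV.5 (The threshold $\psi$).** *In the first part of Theorem IV.4, suppose $\log w=\Theta(\log n)$. The complexity is $\Theta(n\log n)$ if $\log N=\Omega(\log n\log R)$. It is $o(n\log n)$ if $\log N=o(\log n\log R)$.*

*Proof.* Up to a factor of two, $\log n\log R$ is the larger of $\log^2n$ and $\log n\log(R/n)$. Compare $\log N$ with each of these in the definition of $\Lambda$. ∎

## V. Discussion and Conclusions

On rings and with local broadcast, the $n\log n$ barrier of [1], [3] is governed by a quasi-polynomial threshold on the UID range. Below that threshold, synchronized agents can beat the barrier even in linear time. With polynomial UIDs, linear time costs $\Theta(n\sqrt{\log n})$ messages. The order of this cost does not improve until the deadline reaches $n2^{\omega(\sqrt{\log n})}$, and it becomes linear exactly when $R\ge n^{1+\Omega(1)}$.

The sieve and the merging stage use messages of $O(\log N)$ bits. Suppose that, as in [1], every message carries a UID. Then the first part of Theorem IV.4 gives a tight bound of $\Theta(n\Lambda\log N)$ bits for leader election and for symmetric Boolean functions. For majority in linear time with polynomial UIDs, this is $\Theta(n\log^{3/2}n)$.

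The analysis leaves several questions open.

- Our bounds need not match when $N=n^{1+o(1)}$. Some restriction on $N$ is necessary, since for $N=n$ the node with UID $0$ is a ready-made leader.
- For directional communication, we do not know whether $O(m+n\Lambda)$ messages suffice when $m$ is superlinear and $N$ is superpolynomial.
- For extractive functions with $|\mathcal X|<N$, the answer also depends on $|\mathcal X|$, as the example of OR shows.
- The constants in Proposition III.5 are far too weak for networks of practical size, and we have not treated failures or changing topologies.
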